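# Identification of Personalized Path-Specific Effects By a Change of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path-specific policy tailors treatment to a patient's history along some causal pathways, and holds it at a reference value along the others. Nabi, Kanki and Shpitser (2018) showed that the response to such a policy is identified in a longitudinal model with mediators, even when all outcomes share a hidden cause. Their proof, like the other routes we know, draws on the general identification theory of graphs with hidden variables. In this paper we give a self-contained proof consisting of one likelihood ratio computation. The hidden cause enters only equations that the policy leaves alone, so it is absent from the ratio of the counterfactual law to the observed law. The same argument covers discrete and continuous variables, and deterministic and randomized policies. As an application, we recover the robustness of value search estimators from a short bias identity.

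## 1 INTRODUCTION

Treating a chronic illness requires a sequence of decisions, each informed by the patient's history. Sometimes only part of the effect of these decisions is of interest. An antiretroviral drug, for example, acts on an HIV patient chemically, but its side effects also change how faithfully it is taken. To compare treatment rules by their chemical effect, we ask what would happen if drugs were chosen by a given rule while adherence responded as it does to a reference drug.

Shpitser and Sherman [11] studied such rules under the name of *path-specific policies*. Nabi, Kanki and Shpitser [5] developed methods for learning them from longitudinal data. These methods rest on Theorem 1 of [5], which expresses the distribution of the counterfactual outcome in terms of the observed distribution. The theorem has to deal with three complications. A treatment takes different values on different edges, those values depend on earlier counterfactual variables, and the outcomes have an unobserved common cause.

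In this paper we handle all three at once, by computing the ratio of the counterfactual law to the observed law. Changes of measure are a classical tool for ordinary treatment policies [4, 9], and we claim neither this tool nor the identifying formula as new. Our contribution is to show that, applied directly to the equations defining the path-specific counterfactual, the tool proves the whole theorem. No result of causal inference is used as an input.

Section 2 sets up the model, and Section 3 reviews existing proofs. Section 4 states the theorem and applies it to value search. Section 5 contains an example, and Section 6 our conclusions. Regularity conditions and complete proofs are in the Appendix.

## 2 NOTATIONS AND PRELIMINARIES

The observed variables, in temporal order, are
$$\mathbf V=(W_0,A_1,M_1,W_1,\ldots,A_K,M_K,W_K).$$
Here $W_0$ is baseline information, and $A_i,M_i,W_i$ are the treatment, mediator and outcome at stage $i$. The history $H_i$ consists of all observed variables preceding $A_i$. Lowercase letters denote values, and bars denote initial segments, as in $\overline m_i=(m_1,\ldots,m_i)$.

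Treatments take finitely many values. The other variables take values in standard Borel spaces. We write $p$ for the density of $\mathbf V$ with respect to a product of $\sigma$-finite measures, using counting measure for treatments. Sums denote integrals with respect to these measures. The observed distribution is *positive* if $p>0$.

### The Causal Model

The model of [5] is the functional model of the complete directed acyclic graph on $\mathbf V$, with an additional hidden parent $U$ of $W_0,\ldots,W_K$. That is, $W_0=g_{W_0}(U,\epsilon_{W_0})$ and, for $i=1,\ldots,K$,
$$
\begin{aligned}
A_i&=g_{A_i}(H_i,\epsilon_{A_i}),\\
M_i&=g_{M_i}(H_i,A_i,\epsilon_{M_i}),\\
W_i&=g_{W_i}(H_i,A_i,M_i,U,\epsilon_{W_i}).
\end{aligned}\tag{1}
$$
The functions $g$ are measurable, and $U$ and the errors $\epsilon$ are mutually independent. In potential outcome notation, $\epsilon_V$ encodes the responses of $V$ to all settings of its parents.

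### Responses To Path-Specific Policies

Fix reference treatments $a'_1,\ldots,a'_K$ and measurable decision rules $f_{A_1},\ldots,f_{A_K}$. The path-specific policy $\mathfrak f_\alpha$ sends $a'_i$ along every edge from $A_i$ to a mediator, and $f_{A_i}(H_i)$ along every other edge out of $A_i$.

Let $h'_i$ be the history $h_i$ with its treatment entries replaced by the reference values. The response to $\mathfrak f_\alpha$ is defined by recursive substitution, which here reads $\tilde W_0=W_0$ and
$$
\begin{aligned}
\tilde A_i&=f_{A_i}(\tilde H_i),\\
\tilde M_i&=g_{M_i}(\tilde H'_i,a'_i,\epsilon_{M_i}),\\
\tilde W_i&=g_{W_i}(\tilde H_i,\tilde A_i,\tilde M_i,U,\epsilon_{W_i}).
\end{aligned}\tag{2}
$$
Thus $W_K(\mathfrak f_\alpha)=\tilde W_K$.

We also allow randomized rules $\tilde A_i=f_{A_i}(\tilde H_i,\epsilon_{A_i})$, where $\epsilon_{A_i}$ may include a random seed that $g_{A_i}$ ignores. In either case, $\pi_i(a_i\mid h_i)$ denotes the probability that the rule chooses $a_i$ at history $h_i$.

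## 3 EXISTING APPROACHES TO IDENTIFICATION

### Approaches Based On General Criteria

The proof in [5] starts from the g-formula under sequential ignorability [7]. It then invokes the recanting district criterion [10] to assign different treatment values to different edges, and finally passes from fixed values to policies. The theorem is also an instance of the general result of [11]. Alternatively, one can split each treatment into components and apply identification theory to the resulting extended graph [3, 8].

### District Factorization

The shortest earlier route we know specializes the argument underlying these criteria, as in [1, 10]. It has three steps.

1. Rewrite a nested counterfactual event as a conjunction of unnested ones.
2. Factor its probability over districts, the groups of variables linked by hidden causes.
3. Identify each factor, using the corresponding factorization of the observed law [14].

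The first two steps may be replaced by an appeal to the edge g-formula [12] in the graph containing $U$. Either way, one must then express the outcome factor
$$\sum_u p(u)\,p(w_0\mid u)\prod_{i=1}^K p(w_i\mid h_i,a_i,m_i,u)$$
in observed terms. Continuous variables need further argument, since the events in step 1 may be null and densities given $U$ need not exist.

Our proof does no unnesting, uses no districts, and never forms the outcome factor. It only uses the fact that the outcome equations in (1) and (2) are the same.

### Weighting

The closest precedents for our method concern policies that act along all pathways. Murphy, van der Laan and Robins [4] describe the law under such a policy by its density relative to the observed law. Røysland [9] develops this view in continuous time. Dawid and Didelez [2], following [7], show that hidden variables can be ignored when they do not influence actions.

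In effect, we apply this idea with the pair $(A_i,M_i)$ as the action. Zheng and van der Laan [15] likewise treat mediators as targets of random interventions, in order to define mediation effects. Weighted forms of mediation functionals appear in [6, 13, 15], where they serve to estimate a functional already identified. Here the weighted form comes first, and identification follows from it.

## 4 IDENTIFICATION BY A CHANGE OF MEASURE

Systems (1) and (2) differ only in their treatment and mediator equations. These equations do not contain $U$, so their conditional laws can be read from the data. Comparing them gives the weight
$$
L(\mathbf v)=\prod_{i=1}^K\frac{\pi_i(a_i\mid h_i)}{p(a_i\mid h_i)}\cdot\frac{p(m_i\mid h'_i,a'_i)}{p(m_i\mid h_i,a_i)}.\tag{3}
$$
This is the likelihood ratio of the two systems with $U$ included. Since it does not involve $U$, it is still their likelihood ratio when $U$ is hidden.

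**Theorem 1.** *In model (1), with a positive observed distribution, $\tilde{\mathbf V}$ has density*
$$
L(\mathbf v)\,p(\mathbf v)=p(w_0)\prod_{i=1}^K\pi_i(a_i\mid h_i)\,p(m_i\mid h'_i,a'_i)\,p(w_i\mid h_i,a_i,m_i).\tag{4}
$$
*In particular, for deterministic rules, $W_K(\mathfrak f_\alpha)$ has density*
$$
\sum_{\overline w_{K-1},\,\overline m_K}p(w_0)\prod_{i=1}^K p(m_i\mid\overline a'_i,\overline w_{i-1},\overline m_{i-1})\,p(w_i\mid\overline a_i,\overline w_{i-1},\overline m_i),\tag{5}
$$
*where $a_i=f_{A_i}(h_i)$ recursively.*

Formula (5) is Theorem 1 of [5], with its indices corrected. The general display there prints $\overline M_{i-1}$ for $\overline M_i$, and $\underline A_i$ for $\overline A_i$, in the outcome term. The two-stage display that follows it in [5] agrees with (5). Section 5 shows that the conditioning on $M_i$ is necessary.

Taking $f_{A_i}=g_{A_i}$ gives $\pi_i(a_i\mid h_i)=p(a_i\mid h_i)$. Then (4) is Theorem 2 of [5], the distribution on which path-specific Q-learning is based.

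### Path-Specific Value Search

The weight also yields a short proof of the robustness result, Theorem 5 of [5]. This application plays no part in the proof of Theorem 1.

Let $K=1$, write $(W,A,M,Y)$ for $\mathbf V$, and let $\beta=\mathbb E[\tilde Y]$ for a deterministic rule $f$. Consider three working models, with combined finite-dimensional parameter $\theta$:

- a treatment model $e_\theta(a\mid w)$;
- a mediator model $q_\theta(m\mid w,a)$;
- an outcome model $b_\theta(w,m)$ for $\mathbb E[Y\mid W=w,A=f(w),M=m]$.

Put $c_\theta(w)=\sum_m b_\theta(w,m)\,q_\theta(m\mid w,a')$, and
$$
L_\theta=\frac{\mathbb I(A=f(W))\,q_\theta(M\mid W,a')}{e_\theta(A\mid W)\,q_\theta(M\mid W,A)},\qquad
R_\theta=\frac{\mathbb I(A=a')}{e_\theta(a'\mid W)}.
$$
The weighting and augmented estimators of [5] are the sample averages, at a fitted value $\hat\theta$, of
$$
L_\theta Y\qquad\text{and}\qquad L_\theta(Y-b_\theta)+R_\theta(b_\theta-c_\theta)+c_\theta.\tag{6}
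$$

**Theorem 2.** *Under the conditions in Appendix A, the weighting estimator is consistent and asymptotically normal for $\beta$ if the treatment and mediator models are correct. The same holds for the augmented estimator if any two of the three models are correct.*

For constant rules this is due to Tchetgen Tchetgen and Shpitser [13]. Writing the bias as a sum of products of errors, as our proof does, is a standard technique; see [6].

## 5 AN EXAMPLE

Let $K=1$. Let $U,\epsilon_0,\epsilon_1$ be Bernoulli$(1/4)$ and $A$ be Bernoulli$(1/2)$, all independent. With $\oplus$ denoting addition modulo two, set
$$W=U\oplus\epsilon_0,\qquad M=A\oplus\epsilon_1,\qquad Y=M\oplus U.$$
The observed distribution is positive. Take $f\equiv1$ and $a'=0$. Then $\tilde Y=\epsilon_1\oplus U$, which has mean $3/8$.

The weight (3) is $6$ when $(A,M)=(1,0)$, is $2/3$ when $(A,M)=(1,1)$, and vanishes otherwise. As Theorem 1 predicts,
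$$\mathbb E[LY]=6\cdot\frac1{32}+\frac23\cdot\frac9{32}=\frac38.$$
If the current mediator were left out of the outcome term in (5), that formula would instead give $P(Y=1\mid A=1)=5/8$.

## 6 CONCLUSIONS

We proved the identification theorem of [5] directly from the structural equations. The response to a path-specific policy is identified because the policy changes only mechanisms whose parents are all observed. The proof gives the joint counterfactual law and its weighted form together, for any number of stages.

The argument uses the absence of edges from $U$ to treatments and mediators. For deciding identifiability in arbitrary graphs, the general criteria of [10, 11] are still needed.

## References

[1] J. D. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*, 2021.

[2] A. P. Dawid and V. Didelez. Identifying the consequences of dynamic treatment strategies: A decision-theoretic overview. *Statistics Surveys*, 4, 2010.

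[3] D. Malinsky, I. Shpitser, and T. Richardson. A potential outcomes calculus for identifying conditional path-specific effects. *AISTATS*, 2019.

[4] S. A. Murphy, M. J. van der Laan, J. M. Robins, and the Conduct Problems Prevention Research Group. Marginal mean models for dynamic regimes. *Journal of the American Statistical Association*, 96, 2001.

[5] R. Nabi, P. Kanki, and I. Shpitser. Estimation of personalized effects associated with causal pathways. *UAI*, 2018. arXiv:1809.10791.

[6] X. Ou, X. He, and R. Nabi. Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators. arXiv:2610.34349, 2026.

[7] J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1986.

[8] J. M. Robins, T. S. Richardson, and I. Shpitser. An interventionist approach to mediation analysis. arXiv:2008.06019, 2020.

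[9] K. Røysland. A martingale approach to continuous-time marginal structural models. *Bernoulli*, 17, 2011.

[10] I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science*, 37, 2013.

[11] I. Shpitser and E. Sherman. Identification of personalized effects associated with causal pathways. *UAI*, 2018.

[12] I. Shpitser and E. J. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. *Annals of Statistics*, 44, 2016.

[13] E. J. Tchetgen Tchetgen and I. Shpitser. Semiparametric theory for causal mediation analysis: Efficiency bounds, multiple robustness and sensitivity analysis. *Annals of Statistics*, 40, 2012.

[14] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[15] W. Zheng and M. J. van der Laan. Longitudinal mediation analysis with time-varying mediators and exposures, with application to survival outcomes. *Journal of Causal Inference*, 5, 2017.

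## Appendix

### A: Regularity Conditions For Value Search

These are the usual conditions for inserting fitted parameters into a sample average. They are used only in Theorem 2. Let $T_\theta$ be either expression in (6), and let $\mathbb P_n$ denote the average over $n$ independent observations.

1. The fit satisfies $\hat\theta-\theta_*=\mathbb P_n\xi+o_p(n^{-1/2})$, where $\xi$ has mean zero and finite variance. Each correctly specified model equals the truth at $\theta_*$.
2. Near $\theta_*$, $T_\theta$ is continuously differentiable in $\theta$, with gradient bounded by an integrable function. Also, $T_{\theta_*}$ has finite variance.
3. The variable $\tilde Y$ is integrable. For the augmented estimator, so are $b_{\theta_*}(W,\tilde M)$ and the three summands of $T_{\theta_*}$.

### B: Proofs

**Theorem 1.** *In model (1), with a positive observed distribution, $\tilde{\mathbf V}$ has density (4). For deterministic rules, $W_K(\mathfrak f_\alpha)$ has density (5).*

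*Proof:* In both (1) and (2), the predecessors of a variable are functions of $U$ and earlier errors, and its own error is independent of these. Its conditional law given $U$ and its predecessors is therefore obtained by fixing their values in its equation.

For $A_i$ and $M_i$ this law does not depend on $U$, so it is also the law given the predecessors alone. Thus $g_{A_i}(h_i,\epsilon_{A_i})$ has density $p(\cdot\mid h_i)$, and $g_{M_i}(h_i,a_i,\epsilon_{M_i})$ has density $p(\cdot\mid h_i,a_i)$. By positivity, for almost every $(\overline w_{i-1},\overline m_{i-1})$ this holds for each of the finitely many treatment sequences, including the reference sequence.

Given the same values of $U$ and the predecessors, the conditional laws in the two systems are therefore as follows.

| Variable | System (1) | System (2) |
|---|---|---|
| $A_i$ | $p(a_i\mid h_i)$ | $\pi_i(a_i\mid h_i)$ |
| $M_i$ | $p(m_i\mid h_i,a_i)$ | $p(m_i\mid h'_i,a'_i)$ |
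| $W_i$ | a law that may depend on $u$ | the same law |

Number the variables $V_1,\ldots,V_{3K+1}$. By the table, if $k_j$ is the conditional law of $V_j$, then that of $\tilde V_j$ is $r_jk_j$. Here $r_j$ is the corresponding fraction in (3) for a treatment or mediator, and $r_j=1$ for an outcome.

These ratios multiply. Let $P_j$ and $\tilde P_j$ be the laws of $(U,V_1,\ldots,V_j)$ and $(U,\tilde V_1,\ldots,\tilde V_j)$. Then $\tilde P_0=P_0$, and by induction
$$
\tilde P_j(dz,dv_j)=\tilde P_{j-1}(dz)\,r_j\,k_j(dv_j\mid z)=r_1\cdots r_j\,P_j(dz,dv_j).
$$
Histories at which the table fails do not matter: they are null for $P_{j-1}$, hence for $\tilde P_{j-1}$ by the induction hypothesis.

The full product of the $r_j$ is $L(\mathbf v)$, which does not involve $u$. Integrating out $u$ shows that $\tilde{\mathbf V}$ has density $Lp$. The denominators of $L$ cancel against the chain rule
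$$p(\mathbf v)=p(w_0)\prod_{i=1}^K p(a_i\mid h_i)\,p(m_i\mid h_i,a_i)\,p(w_i\mid h_i,a_i,m_i),$$
leaving (4). For deterministic rules, $\pi_i(a_i\mid h_i)=\mathbb I(a_i=f_{A_i}(h_i))$, and summing (4) over everything except $w_K$ gives (5). $\square$

**Theorem 2.** *Under the conditions in Appendix A, the weighting estimator is consistent and asymptotically normal for $\beta$ if the treatment and mediator models are correct. The same holds for the augmented estimator if any two of the three models are correct.*

*Proof:* We first show that $\mathbb E[T_\theta]=\beta$ at $\theta=\theta_*$. For the weighting estimator $L_\theta=L$, so this follows from Theorem 1.

For the augmented estimator, let $R=\mathbb I(A=a')/p(a'\mid W)$. This is the weight (3) of the constant rule $a'$, which produces the same $(W,\tilde M)$ as $f$. Write $\tilde Y=(\tilde Y-b_\theta)+(b_\theta-c_\theta)+c_\theta$, with $b_\theta$ evaluated at $(W,\tilde M)$. Applying Theorem 1 to the first two terms gives
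$$\beta=\mathbb E\big[L(Y-b_\theta)+R(b_\theta-c_\theta)+c_\theta\big],$$
where $b_\theta$ is now evaluated at $(W,M)$. Hence
$$\mathbb E[T_\theta]-\beta=\mathbb E\big[(L_\theta-L)(Y-b_\theta)\big]+\mathbb E\big[(R_\theta-R)(b_\theta-c_\theta)\big].$$

The first term vanishes if the treatment and mediator models are correct, since then $L_\theta=L$. It also vanishes if the outcome model is correct: condition on $(W,A,M)$, and note that both weights are zero unless $A=f(W)$.

The second term vanishes if the treatment model is correct, since then $R_\theta=R$. It also vanishes if the mediator model is correct: condition on $(W,A)$, and note that both weights are zero unless $A=a'$. Any two correct models therefore remove both terms.

Finally, for either estimator, conditions 1 and 2, the mean value theorem and the uniform law of large numbers give
$$\mathbb P_nT_{\hat\theta}-\beta=\mathbb P_n\Big\{T_{\theta_*}-\beta+\mathbb E[\nabla_\theta T_{\theta_*}]^{\top}\xi\Big\}+o_p(n^{-1/2}).$$
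The expression in braces has mean zero and finite variance, so the central limit theorem completes the proof. $\square$
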